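# Arbitrage at some horizon is undecidable in finite Markov markets with one stock and a two-period delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study frictionless markets with $N$ stocks whose prices are functions of a finite Markov chain. The seller sees the chain $d$ periods late and finances her stock positions through an unrestricted bank account. We prove that the existence of an arbitrage at some finite horizon is decidable if $Nd\le 1$ and undecidable if $Nd\ge 2$, with or without short selling constraints. For $Nd\ge2$, absence of arbitrage therefore cannot be reduced to submodels with a computable number of periods. We also construct one fixed market, free of arbitrage at every horizon, in which it is undecidable whether a given claim can be superhedged from unit capital by some horizon. If the bank account must also be adapted to the seller's information, both undecidability results hold with three stocks and delay two.

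## 1 Introduction

This paper asks how far a market with partial information can be from a one-period model. With full information, a discrete time market has an arbitrage only if one of its one-period submodels has one. Kabanov and Stricker [8] observed that this fails under restricted information, already for two periods. Dahl [5] studies a seller with partial information and short selling constraints, and presents it as an advantage of her duality method that it avoids a one-period reduction. She also suggests computing the set of pricing measures once, for instance by Fourier–Motzkin elimination, and reusing it for all claims.

For a fixed horizon and finitely many scenarios, these are linear programming problems. When the market is driven by a finite Markov chain, one might hope for more: a reduction to a few periods, or a finite computation that covers all horizons. Our main result, Theorem 3.1, rules out both, even for one stock observed with a delay of two periods.

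For $N$ stocks and delay $d$, the results are as follows.

- If $Nd\ge2$, it is undecidable whether there is an arbitrage at some horizon. It is also undecidable whether the set of pricing measures of [5] is empty at some horizon. No computable function bounds the number of periods that an arbitrage needs.
- In one fixed arbitrage-free market with $N=1$ and $d=2$, it is undecidable whether the seller's price of a given claim is at most $1$ at some horizon.
- The threshold is sharp: the two questions in the first item are decidable if $Nd\le1$. Even so, for $N=d=1$ with short sales allowed, the first arbitrage can occur at a horizon doubly exponential in the number of states.

In these statements only the stock positions must be adapted, as in [8]. Proposition 3.4 treats the stricter convention of [5], using three stocks.

Other work on delayed and restricted information concerns fundamental theorems (Cuchiero, Klein and Teichmann [4]), superhedging in binomial models and their limits (Ichiba and Mousavi [7], Dolinsky and Zouari [6]), and completeness on finite scenario spaces (Schwab [14]). We know of no earlier undecidability result for these markets.

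Svozil [15] obtains undecidable questions about markets whose prices are generated by arbitrary programs. Our prices have finite memory, and the computation takes place in the pricing measure. Planning in partially observed Markov decision processes is undecidable (Madani, Hanks and Condon [9]), but there the state may stay hidden forever. With a bounded delay and finitely many actions, one returns to a finite, fully observed problem by enlarging the state (Altman and Nain [1]).

The closest ideas come from logic and verification. Chodil and Kučera [2] store counters in probabilities that lie at extreme points of a convex set, in a logic with Boolean connectives. Monniaux [11] makes configurations extreme by placing them on a parabola, using a nonlinear guard. We also rely on extremality, but a market with one stock gives us only one linear condition per node. We carry out the simulation with polar forms of quadratics, a standard tool of spline theory (Ramshaw [12]). The arithmetic coding of machines is due to Minsky [10] and Conway [3].

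Section 2 sets up the model and proves two lemmas on quadratics. Section 3 contains the undecidability results. Section 4 treats the decidable cases and gives an example, and Section 5 concludes. Appendix A recalls counter machines.

## 2 Markov markets with delay and short selling constraints

A *Markov market* consists of a time-homogeneous Markov chain $Z$ on a finite set $\mathcal Z$ and a map $s:\mathcal Z\to\mathbb Q_{>0}^N$. The chain has rational transition probabilities and a fixed initial state $z_0$. The stock prices are $S(t)=s(Z_t)$, and the bond has price $1$. We write
$$\Delta S(t)=S(t)-S(t-1),\qquad \mathcal F_t=\sigma(Z_0,\dots,Z_t),\qquad \mathcal G_t=\mathcal F_{(t-d)^+}.$$
The stocks in a set $I\subseteq\{1,\dots,N\}$ may not be sold short.

At horizon $T$, the scenarios are the paths of length $T$ that have positive probability. A *strategy* consists of $\mathcal G_t$-measurable vectors $H(t)\in\mathbb R^N$, $0\le t<T$, with $H_j(t)\ge0$ for $j\in I$. Its *gain* is $\sum_{t<T}H(t)\cdot\Delta S(t+1)$.

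A strategy is an *arbitrage* if its gain is nonnegative and not identically zero. It is a *sure profit* if its gain is positive in every scenario. Both persist at later horizons, since the seller can stop trading. The seller's price $\beta_T(B)$ of a claim $B$ is the infimum of the numbers $v$ such that $v$ plus some gain dominates $B$.

Let $\bar{\mathcal M}_T$ be the set of probability measures $Q$ on the scenarios such that, for all $t<T$ and $A\in\mathcal G_t$,
$$\mathbb E_Q[1_A\Delta S_j(t+1)]\le0\quad(j\in I),\qquad \mathbb E_Q[1_A\Delta S_j(t+1)]=0\quad(j\notin I).\tag{1}$$
By the tower property, this is the set of mixed martingale and supermartingale measures of [5]. There are finitely many scenarios, so linear programming duality and the theorems of the alternative [13] give three standard facts.

- There is no arbitrage at horizon $T$ if and only if $\bar{\mathcal M}_T$ contains a measure of full support.
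- There is no sure profit at horizon $T$ if and only if $\bar{\mathcal M}_T\ne\emptyset$.
- If $\bar{\mathcal M}_T\ne\emptyset$, then $\beta_T(B)=\max_{Q\in\bar{\mathcal M}_T}\mathbb E_Q[B]$.

The primal problem of [5] also requires the bond position that finances $H$ to be $(\mathcal G_t)$-adapted. This is a real restriction when prices are not observed; see [14, Section 2.3]. We impose it only in Proposition 3.4. None of our proofs uses the duality theorems of [5].

### 2.1 Two lemmas

A *quadratic* is a real polynomial $f(x)=c_2x^2+c_1x+c_0$, possibly of lower degree. Its polar form is
$$f[x,y]=c_2xy+\tfrac12c_1(x+y)+c_0 .$$
The polar form of $(x-n)^2$ is $(n-x)(n-y)$. If $\phi$ is affine, then $(f\circ\phi)[x,y]=f[\phi(x),\phi(y)]$.

**Lemma 2.1.** *Let $x_0,x_1,\dots$ be real numbers, called knots, of which any three consecutive ones are distinct. Let $r_1,r_2,\dots$ be real numbers. For $t\geq1$ there is a unique quadratic $f_t$ with*
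$$f_t[x_{i-1},x_i]=r_i\qquad(i=t,t+1,t+2).$$
*Moreover,*
$$f_t-f_{t+1}=\lambda_t\,(x-x_{t+1})^2,\qquad \lambda_t=\frac{f_t[x_{t+2},x_{t+3}]-r_{t+3}}{(x_{t+2}-x_{t+1})(x_{t+3}-x_{t+1})},\tag{2}$$
*and $\lambda_t$ is a linear form in $r_t,\dots,r_{t+3}$. For finite sequences, this holds whenever the indices exist.*

*Proof.* Suppose that $f[x_t,x_{t+1}]=f[x_{t+1},x_{t+2}]=0$. The affine function $f[x_{t+1},\cdot]$ has two zeros, so it vanishes identically. Hence $f=\lambda(x-x_{t+1})^2$. If also $f[x_{t-1},x_t]=0$, then $\lambda=0$. The three conditions on $f_t$ therefore form an invertible linear system. The first observation applies to $f_t-f_{t+1}$, and evaluating the polar form at $[x_{t+2},x_{t+3}]$ gives $\lambda_t$. ∎

We call $(f[-4,-3],\,f[-3,-2],\,f[-2,-1])$ the *coordinates* of $f$. The quadratic with coordinates $(r_1,r_2,r_3)$ is $r_1w_1+r_2w_2+r_3w_3$, where
$$w_1=\tfrac12(x+2)^2,\qquad w_2=\tfrac12-(x+2)(x+3),\qquad w_3=\tfrac12(x+3)^2.\tag{3}$$
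This can be checked on $1,x,x^2$. For $x>0$,
$$w_1>0,\qquad w_2<0,\qquad w_3>0,\qquad |w_1|+|w_2|+|w_3|\le2(x+3)^2.\tag{4}$$

For the *standard knots* $x_t=t-4$, the coordinates of $f_1$ are $(r_1,r_2,r_3)$, and
$$\lambda_t=\tfrac12(r_t-3r_{t+1}+3r_{t+2}-r_{t+3}).\tag{5}$$
The coefficients in (5) do not depend on $t$. The next lemma shows that these forms can nevertheless test whether a number is an integer.

**Lemma 2.2.** *Take the standard knots.*

*(i) Suppose that $r_t\ge0$ and $\lambda_t\ge0$ for all $t$. Then $f_1(x)\ge0$ for $x>0$. If $f_1\not\equiv0$, every positive zero of $f_1$ is an integer.*

*(ii) For an integer $m\ge1$, let $\gamma^m_t=(m+5-t)(m+4-t)$ for $t\le m+5$, and $\gamma^m_t=0$ for larger $t$. If $r=\gamma^m$, then $f_1=(x-m)^2$ and $0\le\lambda_t\le r_t-r_{t+1}$ for all $t$.*

*Proof.* (i) Write $x=x_t+h$ with $0\le h<1$. By (2) and a translate of (3),
$$f_1(x)=\sum_{i<t}\lambda_i(x-x_{i+1})^2+\tfrac12(1-h)^2r_t+\big(\tfrac12+h-h^2\big)r_{t+1}+\tfrac12h^2r_{t+2}.$$
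Every term is nonnegative. If $h>0$ and the sum vanishes, then $\lambda_i=0$ for $i<t$ and $r_t=r_{t+1}=r_{t+2}=0$. Hence $f_1=f_t=0$.

(ii) For $t\le m+5$, the number $\gamma_t^m$ is the polar form of $(x-m)^2$ at $[x_{t-1},x_t]$. The sequence is nonincreasing. The only nonzero $\lambda_t$ is $\lambda_{m+3}=1$, and $r_{m+3}-r_{m+4}=2$. ∎

## 3 The main theorem

**Theorem 3.1.** *Let $Nd\ge2$. From a two-counter machine and an input, one can compute a Markov market with $N$ stocks that has the following properties under delay $d$.*

*(a) If the machine does not halt, there is no arbitrage at any horizon, even when $I=\emptyset$.*

*(b) If the machine halts, there is a sure profit at some horizon, even when $I=\{1,\dots,N\}$.*

*Hence, for every $I$, it is undecidable whether a Markov market has an arbitrage at some horizon, and whether $\bar{\mathcal M}_T=\emptyset$ for some $T$.*

*Proof.* By Lemma A.1, we may replace the machine by an *affine program*. This is a finite directed graph with a start vertex, whose edges carry increasing affine maps with rational coefficients. Every vertex has an outgoing edge, and the start vertex has exactly one. Applying the maps along any path from the start to an integer input $n\ge1$ gives positive values. The input *survives* if all values along some infinite path are integers. Survival corresponds to non-halting.

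We first express survival by linear inequalities on a tree, and then turn the tree into a market. The value $n$ will be represented by a positive multiple of $(x-n)^2$.

**The tree.** For every nonempty finite path $b$ from the start vertex, take a chain of nodes $(b,1),\dots,(b,24)$, called a *block*. The children of $(b,24)$ are:

- the nodes $(b',1)$, where $b'$ extends $b$ by one edge;
- the first node of an infinite chain, called the *guard* of $b$.

The root is $v_0=(b_0,1)$, where $b_0$ is the path with one edge. Let $\phi_b$ be the map on the last edge of $b$. Let $n_b^-$ and $n_b=\phi_b(n_b^-)$ be the values before and after that edge.

Guards use the standard knots. The block $b$ uses the knots
$$\begin{aligned}
(x_0,\dots,x_3)&=(-4,-3,-2,-1),\\
(x_4,\dots,x_{20})&=(0,1,-1,2,-2,3,-3,4,5,6,\dots,13)-K,\\
(x_{21},\dots,x_{24})&=\big(\phi_b^{-1}(-1),\phi_b^{-1}(-2),\phi_b^{-1}(-3),\phi_b^{-1}(-4)\big).
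\end{aligned}$$
The integer $K$ is subtracted from each entry. It is chosen so large that, for every edge, the middle knots lie below the other eight.

**The constants.** If $\phi_b$ has slope $a$, then $n_b^--x_t\ge\min(1,1/a)$ for all $t$, because $n_b^-$ and $n_b$ are positive. We can therefore compute an integer $M\ge2$, depending only on the program, such that in every block
$$n_b^--x_{t+1}<M(n_b^--x_{t-1})\qquad(1\le t\le23).\tag{6}$$
Let $\Lambda_t$ be the value of $\lambda_t$ at $(r_t,\dots,r_{t+3})=(1,M,M^2,M^3)$. For large $M$, its sign is opposite to that of the denominator in (2). Increasing $M$, we may assume that in every block
$$\Lambda_t>0\quad(3\le t\le8),\qquad \Lambda_t<0\quad(10\le t\le15).\tag{7}$$
Choose an integer $A\ge1$ such that $\phi(x)+3\le A(x+3)$ for all $x>0$ and all edge maps $\phi$. Put $\kappa=1/(2A^2M^{21})$.

**The inequalities.** Let $r$ assign a real number to every node. In a block $b$, write $r_t=r(b,t)$ and apply Lemma 2.1. Put
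$$f_b=f_1,\qquad \hat f_b=f_{22}\circ\phi_b^{-1}.$$
The coordinates of $f_b$ are $(r_1,r_2,r_3)$, and those of $\hat f_b$ are $(r_{24},r_{23},r_{22})$. Let $g_b$ be the quadratic whose coordinates are the first three values on the guard of $b$. With sums over the one-edge extensions $b'$ of $b$, let $(\sigma_1,\sigma_2,\sigma_3)$ be the coordinates of $g_b+\sum f_{b'}$, and let $\tau=\sum r(b',1)$.

We attach a linear form $\ell_v$ to each node $v$. At the $t$-th node of a guard it is the form (5). In a block, writing $\ell_t$ for $\ell_{(b,t)}$, we set
$$\ell_t=\lambda_t\ \ (t\le21),\qquad \ell_{22}=r_{22}-\tau/\kappa,\qquad \ell_{23}=\sigma_2-r_{23},\qquad \ell_{24}=\tau/\kappa-\sigma_3 .$$
Each $\ell_v$ involves only $v$ and its descendants at most three generations below. This is why a delay of two will suffice.

Put $m_v=M$ at the first 23 nodes of each block, and $m_v=1$ at all other nodes. Define
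$$e_v=m_v\,r(v)-\sum_{u\text{ child of }v}r(u).$$
In particular, $e_{24}=r_{24}-\sigma_1$. Lemma 2.1 and a comparison of coordinates give
$$\begin{aligned}
f_b&=\hat f_b\circ\phi_b+\sum_{t=1}^{21}\ell_t\,(x-x_{t+1})^2,\\
\hat f_b&=g_b+\sum f_{b'}+e_{24}w_1-\ell_{23}w_2+(\ell_{22}+\ell_{24})w_3 .
\end{aligned}\tag{8}$$

We call $r$ a *solution* if $r(v)$, $\ell_v$ and $e_v$ are nonnegative at every node. We call it *$T$-strict* if $r(v)>0$ and $0<\ell_v<e_v$ at every node of depth at most $T$.

*Claim 1: If there is a solution with $r(v_0)>0$ and $f_{b_0}(n)\le0$, then $n$ survives.*

*Proof of Claim 1.* Evaluate the first line of (8) at $n_b^-$ and the second at $n_b$. This gives
$$f_b(n_b^-)=\rho_b+\sum f_{b'}(n_{b'}^-),\tag{9}$$
where
$$\rho_b=\sum_{t=1}^{21}\ell_t(n_b^--x_{t+1})^2+g_b(n_b)+e_{24}w_1(n_b)-\ell_{23}w_2(n_b)+(\ell_{22}+\ell_{24})w_3(n_b).$$
All terms of $\rho_b$ are nonnegative, by (4) and Lemma 2.2(i).

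In each block, $\tau\le\kappa r_{22}\le\kappa M^{21}r_1=r_1/(2A^2)$. So the sum of $r(b,1)$ over the paths $b$ with $k+1$ edges is at most $(2A^2)^{-k}r(v_0)$. For such a path, (4) gives
$$|f_b(n_b^-)|\le2M^2(n_b^-+3)^2\,r(b,1)\le2M^2A^{2k}(n+3)^2\,r(b,1).\tag{10}$$
The sum of $|f_b(n_b^-)|$ over these paths therefore tends to zero as $k\to\infty$. Iterating (9) yields $f_{b_0}(n)=\sum_b\rho_b$, so every $\rho_b$ vanishes.

It follows that in every block $e_{24}$ and all $\ell_t$ vanish. Thus
$$f_b=\hat f_b\circ\phi_b,\qquad \tau=\kappa r_{22}=\kappa\sigma_3,\qquad g_b(n_b)=0 .$$
Suppose that $r(b,1)>0$. Then $\hat f_b\not\equiv0$. Since $0\le r_{24}\le Mr_{23}\le M^2r_{22}$, we get $r_{22}>0$. Hence $\tau>0$, and $r(b',1)>0$ for some extension $b'$. Furthermore,
$$\sum r(b',3)\le M^2\tau=\kappa M^2\sigma_3<\sigma_3,$$
so $g_b\not\equiv0$. By Lemma 2.2(i), $n_b$ is an integer. Starting at $b_0$ and repeating this step gives an infinite path with integer values. This proves Claim 1.

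*Claim 2: For every $T$ there is a $T$-strict $r$. If $n$ survives, it can be chosen with $f_{b_0}(n)<0$.*

*Proof of Claim 2.* We combine three assignments.

The first, $r^{(1)}$, is constant on each block and on each guard. It equals $1$ on $b_0$. If it equals $c$ on $b$, it equals $(1-\kappa)c$ on the guard of $b$, and the extensions $b'$ share $\kappa c$ equally. Then $r^{(1)}>0$ and all $\ell_v$ vanish. Also, $e_v>0$ where $m_v=M$, and $e_v=0$ where $m_v=1$.

The second, $r^{(2)}$, may take either sign. We define it downwards, starting from three zeros in $b_0$. Given the first three values of a block, solve $\ell_1=\dots=\ell_{21}=1$ for $r_4,\dots,r_{24}$. The equations $\ell_{22}=\ell_{23}=\ell_{24}=1$ and $e_{24}=2$ then prescribe $\tau,\sigma_1,\sigma_2,\sigma_3$. Give the $t$-th guard node the value $c+2^{-t}$, where $c+\frac12=\sigma_1-\tau$. At this node $\ell_v=2^{-t-4}$ and $e_v=2^{-t-1}$. Choose the first three values of the blocks $b'$ to produce the prescribed $\tau,\sigma_2,\sigma_3$. This is possible because $b$ has at least one extension.

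For $r^{(2)}$ we have $\ell_v>0$ everywhere, and $\ell_v<e_v$ where $m_v=1$. Hence $r^*=r^{(1)}+\varepsilon r^{(2)}$ is $T$-strict for small $\varepsilon>0$.

Now let $n$ survive, and let $b_0,b_1,\dots$ be the initial segments of an infinite path with integer values. The third assignment, $r^{(3)}$, vanishes outside these blocks and their guards. Start with $f_{b_0}=(x-n)^2-\delta$. Given $f_b$ for $b=b_k$, put $r(b,t)=f_b[x_{t-1},x_t]$, so that $\hat f_b=f_b\circ\phi_b^{-1}$. With $m=n_b$, put the sequence $\mu_k\gamma^m$ on the guard, and continue with $f_{b_{k+1}}$, where
$$\mu_k=\frac{r_{24}-\kappa r_{22}}{\gamma^m_1},\qquad f_{b_{k+1}}=\hat f_b-\mu_k(x-m)^2 .$$
By construction, $e_{24}$ and all $\ell_t$ vanish in these blocks.

First take $\delta=0$. If $f_b$ is a positive multiple of $(x-n_b^-)^2$, then $\hat f_b=c(x-m)^2$ with $c>0$, and
$$\mu_k=c\,(1-\kappa\gamma_3^m/\gamma_1^m)\in(0,c).$$
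So $f_{b_{k+1}}$ is a positive multiple of $(x-m)^2$. By induction and (6), in each block $b_k$ we have $\mu_k>0$, all $r_t>0$, and $e_t>0$ for $t\le23$.

For $k\le T$, these finitely many strict inequalities persist for some $\delta>0$. With this $\delta$, Lemma 2.2(ii) shows that $r^{(3)}\ge0$ and $0\le\ell_v\le e_v$ at all nodes of depth at most $T$. Also $f_{b_0}(n)=-\delta$. For small $\varepsilon'>0$, the assignment $r^{(3)}+\varepsilon'r^*$ proves Claim 2.

**Adding the input.** Put
$$\psi_n(r)=-\frac{f_{b_0}(n)}{3M^2(n+3)^2}.$$
Extend the tree upwards by two nodes $o\to o'\to v_0$, so that $o$ is the new root. Set $m_o=m_{o'}=1$ and
$$\ell_o=r(v_0)-\tfrac14r(o),\qquad \ell_{o'}=\psi_n(r).$$
These forms also reach at most three generations down.

By Claim 1, a solution on the extended tree with $r(o)=1$ can exist only if $n$ survives. Conversely, let $n$ survive and $T\ge2$. Scale the assignment of Claim 2 so that $r(v_0)=1$, and put $r(o')=2$ and $r(o)=3$. Then $e_o=e_{o'}=1$ and $\ell_o=\frac14$, while $0<\ell_{o'}<1$ by (4). So the extended tree has a $T$-strict assignment for every $T$.

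**The market.** The following construction applies to both the original and the extended tree. A walk $Y$ starts at the root. From each node it moves, with equal probabilities, to one of the children or to one of two absorbing exits, $\ast$ and $\dagger$.

Let $\pi_v$ be the product of $m_u$ over the strict ancestors $u$ of $v$. Write $\ell_v=\sum_u\alpha_{vu}r(u)$. Positive weights $\theta_v$ will be chosen in Claim 4. Set $D(1)=D(2)=0$, and set $D(t+3)=0$ if $Y_t$ is an exit. On $\{Y_t=v\}$, set
$$D(t+3)=\theta_v\Big(m_v1_{\{Y_{t+1}=\ast\}}-\sum_u\alpha_{vu}\frac{\pi_u}{\pi_v}1_{\{Y\text{ visits }u\}}\Big).\tag{11}$$
This depends only on $Y_t,\dots,Y_{t+3}$. Consider one stock with $\Delta S=D$, the filtration of $Y$, and delay two.

*Claim 3: For a measure $Q$ on the paths of length $T$, put $r^Q(v)=\pi_vQ(Y\text{ visits }v)$ at the nodes of depth at most $T$.*

*(i) If $r$ is $T$-strict and equals $1$ at the root, then up to depth $T$ it equals $r^Q$ for some $Q$ of full support that satisfies (1) with equality.*

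*(ii) If $Q_T\in\bar{\mathcal M}_T$ for all large $T$, then a subsequence of $r^{Q_T}$ converges pointwise to a solution that equals $1$ at the root.*

*Proof of Claim 3.* For $v$ of depth less than $T$,
$$e_v(r^Q)=m_v\pi_v\,Q(Y\text{ exits from }v).$$
Put $y_v=m_v\pi_vQ(Y\text{ moves from }v\text{ to }\ast)$. If $v$ has depth $t\le T-3$, then (11) gives
$$\mathbb E_Q[1_{\{Y_t=v\}}D(t+3)]=\frac{\theta_v}{\pi_v}\big(y_v-\ell_v(r^Q)\big).\tag{12}$$
The events $\{Y_t=v\}$ are atoms of $\mathcal G_{t+2}=\mathcal F_t$, and $D(t+3)$ vanishes on the other atoms. So the conditions (1) are exactly conditions on the expressions (12).

For (i), assign to the moves from $v$ to a child $u$, to $\ast$ and to $\dagger$ the unconditional probabilities
$$\frac{r(u)}{m_v\pi_v},\qquad\frac{\ell_v}{m_v\pi_v},\qquad\frac{e_v-\ell_v}{m_v\pi_v}.$$
They are positive and add up to $r(v)/\pi_v$. They therefore define a measure of full support, for which (12) vanishes.

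For (ii), equation (12) gives $\ell_v(r^{Q_T})\ge y_v\ge0$ for large $T$. Also $e_v(r^{Q_T})\ge0$ and $0\le r^{Q_T}(v)\le\pi_v$. A diagonal argument proves Claim 3.

*Claim 4: The weights can be chosen so that the six processes*
$$X_j(t)=\sum_{i\le t,\ i\equiv j\ (\mathrm{mod}\ 6)}D(i),\qquad j=0,\dots,5,$$
*are rational-valued functions of a computable finite Markov chain that generates the filtration of $Y$.*

*Proof of Claim 4.* The *type* of $(b,t)$ is the pair consisting of $t$ and the last edge of $b$. All guard nodes share one type, while $o,o',\ast,\dagger$ have their own types. The type of $Y_t$ is a finite Markov chain. It generates the filtration of $Y$, because siblings have different types. Our weights will depend only on the type, so $D(t+3)$ is a function of the types of $Y_t,\dots,Y_{t+3}$. Call it the *contribution* of $Y_t$.

Put $\theta_v=1$ except at the first 21 nodes of each block. Suppose that the walk crosses a block $b$ and then visits the first three nodes of another block. For $t\le21$, the node $(b,t)$ contributes $-\theta_{(b,t)}\Lambda_t$. The last three nodes contribute
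$$M^2/\kappa-1,\qquad 1-M^2,\qquad M^2-1/\kappa,$$
whichever block follows. By (7), every residue class of $t$ modulo 6 contains adjustable contributions of both signs. We can therefore choose positive rational weights that make the contributions in each class add up to zero.

By (5), a guard node contributes zero if the walk stays in the guard for three more steps. So at any time, the only contributions that do not cancel come from $o$ and $o'$, at most two blocks, and at most three guard nodes. Hence each $X_j$ takes finitely many values.

Let $Z_t$ consist of the types of $Y_{t-2},Y_{t-1},Y_t$, the residue of $t$ modulo 6, and $X_0(t),\dots,X_5(t)$. A dummy type is used for negative times. This is a finite Markov chain, and it can be computed by exploring its reachable states. This proves Claim 4.

**Conclusion.** Use the extended tree, and let $C$ be an integer large enough to make all the prices below positive.

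For $(N,d)=(1,2)$, take $S=C+\sum_jX_j$. If $n$ survives, Claim 3(i) gives (a). If $n$ does not survive, there is no solution with $r(o)=1$. By Claim 3(ii), $\bar{\mathcal M}_T$ is then empty for some $T$, even for $I=\{1\}$. This gives (b).

For $(N,d)=(2,1)$, use the chain $Z'_k=Z_{2k}$, which generates $\mathcal F_{2k}$, and the stocks
$$S'_1(k)=C+(X_1+X_3+X_5)(2k),\qquad S'_2(k)=C+(X_0+X_2+X_4)(2k).$$
Then $\Delta S'(1)=0$ and $\Delta S'(k+2)=(D(2k+3),D(2k+4))$. Both positions for the latter period are chosen with the information $\mathcal F_{2k}$.

In the one-stock market, the position in $D(2k+4)$ could also use $Y_{2k+1}$. This is no advantage. The tree branches only at odd depths, so either $Y_{2k+1}$ is the unique child of $Y_{2k}$, or $D(2k+4)=0$. The gains at horizon $T$ are therefore those of the one-stock market at horizon $2T$. The same is true for gains with nonnegative positions. So (a) and (b) carry over.

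For $d>2$, replace $S(t)$ by $S((t-d+2)^+)$ in the one-stock market, and store the last $d-2$ states in the chain. This gives the same gains $d-2$ periods later. Finally, $N$ can be increased by adding constant stocks. These cases cover all pairs with $Nd\ge2$. ∎

**Corollary 3.2.** *Let $Nd\ge2$ and fix $I$. There is no computable function $k$ of the market such that every Markov market with an arbitrage has one that holds stocks only during a window of $k$ consecutive periods.*

*Proof.* Suppose that such a window starts at time $t$. If $t\ge d$, restrict the arbitrage to an atom of $\mathcal F_{t-d}$ on which its gain is not identically zero. The last state of this atom can be reached in fewer than $|\mathcal Z|$ steps, and the same strategy can be run after that shorter history. So, whatever $t$ is, there is an arbitrage at horizon $|\mathcal Z|+d+k$. One linear program would then decide the problem in Theorem 3.1. ∎

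Assuming absence of arbitrage does not remove the difficulty, even if the market is fixed.

**Theorem 3.3.** *There is a Markov market with one stock which, under delay two, has no arbitrage at any horizon, and for which the following problem is undecidable: given a nonnegative, rational, $\mathcal F_2$-measurable claim $B$, is $\beta_T(B)\le1$ for some $T\ge2$? This holds both for $I=\emptyset$ and for $I=\{1\}$.*

*Proof.* Fix a machine whose set of halting inputs is undecidable. Build the market on the original tree, which does not depend on $n$. By Claims 2 and 3(i), it has no arbitrage at any horizon. Let $A_t$ be the event that $Y_t$ is not an exit, and put
$$B_n=1-\frac{w_1(n)+Mw_2(n)1_{A_1}+M^2w_3(n)1_{A_2}}{3M^2(n+3)^2}.$$
Then $B_n\ge0$ by (4), and $\mathbb E_Q[B_n]=1+\psi_n(r^Q)$.

If $n$ survives, Claims 2 and 3(i) give $\beta_T(B_n)>1$ for all $T\ge2$. Conversely, suppose that $\beta_T(B_n)\ge1$ for all $T\geq2$. Applying Claim 3(ii) to maximizing measures gives a solution with $r(v_0)=1$ and $f_{b_0}(n)\le0$. By Claim 1, $n$ survives. ∎

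**Proposition 3.4.** *With three stocks and delay two, Theorems 3.1 and 3.3 remain true if the self-financing bond position must also be $(\mathcal G_t)$-adapted, as in [5].*

*Proof.* Replace the single stock by the three stocks $C+X_j+X_{j+3}$, $j=0,1,2$. Stock $j$ moves only at times congruent to $j$ modulo 3. The gains are therefore those of the one-stock market, both for unrestricted and for nonnegative positions.

Each gain can be obtained by changing the position in stock $j$ only at times $t\equiv j-1\pmod 3$. At such a time, the price of stock $j$ equals its price at time $(t-2)^+$. The cost of each trade is thus $\mathcal G_t$-measurable, and so is the bond position. ∎

## 4 The decidable cases

We now show that the condition $Nd\ge2$ cannot be weakened.

**Theorem 4.1.** *Let $Nd\le1$ and fix $I$. It is decidable whether a Markov market has an arbitrage at some horizon, and whether $\bar{\mathcal M}_T=\emptyset$ for some $T$.*

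*Proof.* We treat both questions together. For the first, a probability measure on a set of successors or paths is *admissible* if it has full support. For the second, every probability measure is admissible.

Let $d=0$, and put $\mathcal Z_0=\mathcal Z$. Let $\mathcal Z_{k+1}$ be the set of states that have an admissible one-step measure which satisfies (1) and is carried by $\mathcal Z_k$. Then $\bar{\mathcal M}_T$ contains an admissible measure exactly when $z_0\in\mathcal Z_T$. These sets are computable by linear programming. They decrease, and they stabilize within $|\mathcal Z|$ steps.

Now let $N=d=1$. Put $R=\{0\}$ if $I=\emptyset$, and $R=(-\infty,0]$ otherwise. For $k\ge1$, consider the admissible measures on paths of length $k$ from $z$ that satisfy (1) for $\Delta S(2),\dots,\Delta S(k)$. Let $J_k(z)$ be the set of values of $\mathbb E_Q[\Delta S(1)]$ over these measures. It is a bounded interval, possibly empty, and it decreases with $k$. We must decide whether
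$$J_T(z_0)\cap R\ne\emptyset\quad\text{for all }T.\tag{13}$$

Conditioning on the first step gives $J_{k+1}=\Phi(J_k)$, where
$$\Phi(J)(z)=\Big\{\sum_{z'}q_{z'}\big(s(z')-s(z)\big):\ q\text{ admissible},\ \ p_{z'}\in J(z')\text{ if }q_{z'}>0,\ \ \sum_{z'}q_{z'}p_{z'}\in R\Big\}.\tag{14}$$
The sums run over the successors of $z$. The map $\Phi$ preserves statewise inclusion.

Consider families of intervals $U^\varepsilon(z)$, $\varepsilon>0$, of the following form. For each $z$, either all $U^\varepsilon(z)$ are empty, or they are defined by one condition from each of the lists
$$p\ge a_z,\quad p>a_z,\quad p>a_z-\varepsilon\qquad\text{and}\qquad p\le b_z,\quad p<b_z,\quad p<b_z+\varepsilon,$$
with real numbers $a_z,b_z$. We claim that (13) holds if and only if some such family satisfies:

1. $U^\varepsilon\subseteq J_1$ for some $\varepsilon$;
2. for every $\varepsilon$ there is $\delta>0$ with $U^\delta\subseteq\Phi(U^\varepsilon)$;
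3. $U^\varepsilon(z_0)\cap R\ne\emptyset$ for every $\varepsilon$.

If conditions 1 and 2 hold, induction shows that every $J_k$ contains some $U^\varepsilon$. Condition 3 then gives (13).

Conversely, assume (13). If $J_k(z)$ is eventually empty, take $U^\varepsilon(z)=\emptyset$. Otherwise, write $J_k(z)$ as the intersection of two half-lines, each decreasing in $k$. If a half-line is eventually constant, use its final value as the condition. If it is not, its endpoint converges without reaching its limit, and we use that limit with the $\varepsilon$-condition. Now every $J_k$ contains some $U^\varepsilon$, and every $U^\varepsilon$ contains some $J_k$. Conditions 1 and 3 follow. Condition 2 follows from $\Phi(U^\varepsilon)\supseteq\Phi(J_k)=J_{k+1}$ for a suitable $k$.

There are finitely many ways to choose the conditions. The existence of such a family is therefore a first-order sentence about the ordered field of real numbers, with rational coefficients. Such sentences are decidable by Tarski's theorem [16]. ∎

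The case $N=d=1$ is decidable, but it is still far from a one-period problem.

**Example 4.2.** Let $N=d=1$, $I=\emptyset$ and $n\ge2$. We construct a market with $O(n)$ states and half-integer prices of size $O(n)$. It has an arbitrage at some horizon, but at no horizon up to $2^{2^n}$. We use the intervals $J_k$ for measures of full support.

A *$c$-state* is a state from which the price changes by $c$ and then stays constant. For such a state, $J_k=\{c\}$. We use a fresh copy each time one is needed. Let $u_0$ be a $\frac12$-state. The other states have two moves each:

| State | First move | Second move |
|---|---|---|
| $v_i$, $0\le i<n$ | $+1$, to $u_i$ | $-3$, to a $(-1)$-state |
| $u_i$, $1\le i<n$ | $+\frac32$, to $u_{i-1}$ | $+\frac12$, to $v_{i-1}$ |
| $u_n$ | $+\frac12$, to $u_{n-1}$ | $-\frac12$, to $v_{n-1}$ |
| $z$ | $0$, to $z$ | $+1$, to a $(-1)$-state |
| $z_0$ | $+1$, to $z$ | $-1$, to $u_n$ |

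The two routes from $u_i$ to $u_{i-1}$ give the same total price change. So the table defines a price function, which we make positive by adding a constant.

Define $p_0=\frac12$ and
$$1-p_{i+1}=\frac{(1-p_i)^2}{2(p_i^2+4p_i-1)} .$$
Then $0<1-p_i\le2^{-2^i}$. For $i<n$, induction with (14) gives
$$J_k(u_i)=\{p_i\}\quad(k\ge2i+1),\qquad J_k(v_i)=\Big\{\frac{1-3p_i}{1+p_i}\Big\}\quad(k\ge2i+2).$$
In the same way, $J_k(u_n)=\{p_n-1\}$ for $k\ge2n+1$. At $z$, the recursion acts as $p\mapsto p/(1+p)$, so $J_k(z)=(0,1/k)$.

A zero expected first increment at $z_0$ forces equal probabilities for its two moves. Hence, for $T\ge2n+2$, there is no arbitrage exactly when $1-p_n\in J_{T-1}(z)$, that is, when $(T-1)(1-p_n)<1$. This holds at $T=2^{2^n}$ and fails for large $T$.

## 5 Conclusions

For finite Markov markets in which only the stock positions must be adapted, arbitrage at an unspecified horizon is decidable exactly when $Nd\le1$. Short selling constraints do not move this threshold. Above it, no computable number of periods can replace the one-period reduction that [5] and [8] avoid.

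Two questions remain open. When the bond position must also be adapted, we have proved undecidability for three stocks and delay two, but have not found the exact threshold. Also, our chains are reducible, and the seller observes the whole delayed state. We do not know whether Theorem 3.1 holds when the price itself is an irreducible Markov chain.

## Appendix A: Counter machines and affine programs

A two-counter machine is a finite deterministic program acting on two nonnegative integer counters. Each instruction does one of three things:

- it increases a counter and jumps;
- it tests a counter, decreases it if it is positive, and jumps according to the test;
- it halts.

By Minsky [10], there is such a machine whose set of halting initial counter values is undecidable.

**Lemma A.1.** *From a two-counter machine one can compute an affine program in which $2^i3^j$ survives if and only if the machine does not halt from the counter values $(i,j)$.*

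*Proof.* Take one vertex for each instruction, and associate the primes $p=2,3$ with the two counters. Parallel edges are allowed.

An increment becomes an edge $x\mapsto px$. A test has an edge $x\mapsto x/p$ to the instruction for the positive case. For each $c=1,\dots,p-1$, it also has a two-edge route
$$x\mapsto(x+c)/p,\qquad y\mapsto py-c,$$
through a new vertex to the instruction for the zero case. A halting vertex has the loop $x\mapsto x/2$. Finally, a new start vertex leads to the first instruction by the identity map.

Each two-edge route composes to the identity, so all values are positive. At a test with an integer value $x$, exactly one route keeps the values integral. It is the division by $p$ if $p\mid x$, and one of the two-edge routes otherwise. So the integer path follows the computation of the machine. It can be continued forever exactly when the machine does not halt, since a positive integer cannot be halved indefinitely. ∎
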